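# On the Polylogarithmic Cost of Variable Metric Penalty Methods for Strongly Convex Programs

Claude

*Autonomous unpublished manuscript*

#### Abstract

Consider a strongly convex objective with Lipschitz gradient on a Hilbert space, subject to $m$ constraints. The quadratic penalty function with constant $K$ has a condition number of order $K$, and inequality constraints make its second derivative discontinuous. We show that, for consistent linear constraints, the BFGS method with Wolfe steps, reset every $\lceil m\log K\rceil$ steps, nevertheless reaches accuracy $O(1/K)$ from any starting point in $O(\log^3K)$ steps. The implied constant depends on the program and the starting point, and may be exponential in $m$. The same bound holds for quadratically smoothed polyhedral terms. For convex constraints with Lipschitz derivatives we assume only that a multiplier exists. Once a first subproblem with a large enough penalty has been solved, doubling the penalty on sufficiently fine Ritz spaces gives accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ steps in all.

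---

Beltrami [1] proposed to solve convex programs in Hilbert space by combining Courant's penalty function [2], Ritz approximation, and the variable metric method of Davidon, Fletcher and Powell [3]. He proved a convergence theorem for the exact penalized minima and reported good computational experience, but gave no estimate of the work required. The purpose of this note is to supply one.

The difficulty is that an error $\epsilon$ calls for a penalty constant $K$ of order $1/\epsilon$. For equality constraints, Luenberger [4] showed that cycles of $m+1$ conjugate gradient steps have an asymptotic rate independent of $K$. With inequalities, however, the large curvature appears and disappears as the iterates move. The global theory of the BFGS form of the variable metric method, begun by Powell [5] and made quantitative in [6–8], then gives at best $O(K\log(1/\epsilon))$ steps. Its superlinear estimates need a regular Hessian and do not apply. Accelerated gradient methods for penalized or smoothed problems [9, 10] still pay a factor $\sqrt K$.

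In the first section we replace these powers of $K$ by a power of $\log K$ when the objective is strongly convex and the constraints are linear. The method is BFGS with periodic resets, and it sees only values and gradients of the penalty function. The estimate is global, holds in infinite dimensions, and needs no strict complementarity. It also covers polyhedral nonsmooth terms, so that, with smoothing and resets, it gives a polylogarithmic counterpart of the linear convergence observed by Lewis-Overton [11]. In the last section we treat nonlinear constraints by the full scheme of increasing penalties and Ritz spaces, and recover a multiplier from the computed points.

The closest earlier argument is that of Xie [12]. Working in finite dimensions and without smoothing, he proves that BFGS converges when started near the minimum of a function with polyhedral kinks. He also shows that from farther away it may converge to a corner which is not optimal. We use his radial energy identity, and his comparison directions orthogonal to the jumps of the gradient, together with Powell's determinant argument. The main new point is that a cycle can be slow only when the objective lies near one of finitely many numbers, and that each of these numbers is passed quickly.

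## A Bound for Linear Constraints

Let $\mathscr H$ be a real Hilbert space. Throughout, $f:\mathscr H\to\mathbb R$ is strongly convex with modulus $\mu>0$ and $\nabla f$ has Lipschitz constant $L$. The mapping $g:\mathscr H\to\mathbb R^m$ has a derivative with Lipschitz constant $M$. Let $Y\subset\mathbb R^m$ be a nonempty closed convex polyhedron such that $\lambda\cdot g$ is convex for each $\lambda\in Y$. The program is to minimize

$$
f(x)+h(g(x)),\qquad h(t)=\sup_{\lambda\in Y}\lambda\cdot t .
$$

We assume that this function is somewhere finite, and denote its minimizer by $x^*$ and its minimum by $d^*$. For $K\ge3$ the penalty function is

$$
F_K(x)=f(x)+\max_{\lambda\in Y}\Big\{\lambda\cdot g(x)-\frac{|\lambda|^2}{2K}\Big\}
=f(x)+\min_w\Big\{h(w)+\frac K2|g(x)-w|^2\Big\}; \tag{1}
$$

for this duality see [13], Chapter 11. If $Y=\mathbb R^r\times\mathbb R_+^{m-r}$, the constraints are $g_j=0$ for $j\le r$ and $g_j\le0$ for $j>r$, and (1) is Courant's function

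$$
f+\frac K2\sum_{j\le r}g_j^2+\frac K2\sum_{j>r}\max(g_j,0)^2 .
$$

If $Y$ is the cube $[-1,1]^m$ or the unit simplex, (1) is a smoothing of $f+\sum|g_j|$ or of $f+\max g_j$.

We write $F$ for $F_K$, and $N(\lambda)=\{w\mid\lambda\cdot w=h(w)\}$ for the normal cone of $Y$ at $\lambda$. The maximum in (1) is attained at the point $\lambda(x)$ of $Y$ nearest to $Kg(x)$. The minimum is attained at $w(x)=g(x)-\lambda(x)/K$, which lies in $N(\lambda(x))$. Moreover $\nabla F(x)=\nabla f(x)+g'(x)^*\lambda(x)$.

Given $x,x'$, put $\lambda=\lambda(x)$, $\lambda'=\lambda(x')$ and $\ell=f+\lambda\cdot g$. Write $D_F(x',x)=F(x')-F(x)-(\nabla F(x),x'-x)$, and define $D_\ell$ similarly. Substitution in (1) gives

$$
D_F(x',x)=D_\ell(x',x)+\frac{|\lambda'-\lambda|^2}{2K}+Q,\qquad Q=(\lambda'-\lambda)\cdot w(x')\ge0. \tag{2}
$$

A *multiplier* is a point $\lambda^*\in Y$ with $g(x^*)\in N(\lambda^*)$ and $\nabla f(x^*)+g'(x^*)^*\lambda^*=0$. One always exists when $g$ is affine. For any multiplier the same substitution gives

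$$
F(x)-d^*+\frac{|\lambda^*|^2}{2K}\ \ge\ \frac\mu2\|x-x^*\|^2+\frac{|\lambda(x)-\lambda^*|^2}{2K}+(\lambda(x)-\lambda^*)\cdot w(x). \tag{3}
$$

All three terms on the right are nonnegative. We say that $x$ has *accuracy* $O(1/K)$ if $F(x)\le d^*+O(1/K)$. By (3), $\lambda(x)$ is then bounded, and

$$
\|x-x^*\|^2,\qquad |g(x)-w(x)|,\qquad |f(x)+h(w(x))-d^*|
$$

are all $O(1/K)$. In Courant's case the last two quantities are the violation of the constraints and the error in the objective.

The BFGS method starts from $x_0$ and $B_0=I$ and sets

$$
s_k=x_{k+1}-x_k=-\alpha_kB_k^{-1}\nabla F(x_k),\qquad
B_{k+1}=B_k-\frac{B_ks_k\otimes B_ks_k}{(s_k,B_ks_k)}+\frac{y_k\otimes y_k}{\sigma_k},
$$

where $\alpha_k>0$, $y_k=\nabla F(x_{k+1})-\nabla F(x_k)$ and $\sigma_k=(y_k,s_k)$. Put $\delta_k=-(\nabla F(x_k),s_k)$, $\lambda_k=\lambda(x_k)$ and $w_k=w(x_k)$. Fix $0<c_1<c_2<1$. A *Wolfe step* is any step for which

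$$
F(x_k)-F(x_{k+1})\ge c_1\delta_k,\qquad \sigma_k\ge(1-c_2)\delta_k. \tag{4}
$$

An *exact step* minimizes $F$ along the line. It satisfies the second inequality but possibly not the first. In either case $B_k$ is positive definite and $B_k-I$ has finite rank, so $\det B_k$ is defined. If a gradient vanishes, the minimum of $F$ has been found; we disregard this case in the proofs.

Two known results are stated first. We then prove an estimate for a short run of the method and derive its consequence for linear constraints.

**Lemma 1** (Hoffman [14]). *Let $a:\mathscr H\to\mathbb R^m$ be continuous and affine, let $P_1,\dots,P_l$ be nonempty closed convex polyhedra, and put $\Omega=\{x\mid a(x)\in\bigcap P_i\}$. If $\Omega\ne\emptyset$, there is an $\eta$ such that*

$$
\operatorname{dist}(x,\Omega)\le\eta\max_i\operatorname{dist}(a(x),P_i)\quad\text{for all }x .
$$

*If $\Omega=\emptyset$, this maximum has a positive lower bound.*

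The last assertion holds because a linear program which is feasible and bounded attains its minimum.

**Lemma 2** (Dixon [15]). *With exact steps on a continuously differentiable strongly convex function, the BFGS and Davidon-Fletcher-Powell methods, started from the same point and matrix, generate the same points.*

Both lemmas reduce at once to finite dimensions. There are only finitely many cones $N(\lambda)$. We let $\eta_Y$ be a constant which serves in Lemma 1 for every subfamily of them when $a$ is the identity of $\mathbb R^m$, and we let $n_Y$ be the number of nonempty faces of $Y$. In Courant's case $n_Y=2^{m-r}$ and one may take $\eta_Y=\sqrt m$.

**Lemma 3.** *Take $T\ge m\log K$ Wolfe or exact steps. Let $p\in\mathscr H$ and $\nu\in\mathbb R^m$ be such that $g(p)-\nu/K$ is orthogonal to $\lambda_{k+1}-\lambda_k$ for all $k<T$. Put*

$$
S=\sum_{k<T}\delta_k,\qquad U=\max_{k\le T}\Big(\|x_k-p\|^2+\frac{|\lambda_k-\nu|^2}K\Big),
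$$

$$
\Lambda=1+L+\|g'(p)\|^2+M\max_{k\le T}|\lambda_k|+KM^2U .
$$

*Then, for some $k<T$,*

$$
(\nabla F(x_k),x_k-p)^2\le\frac{150\Lambda^2}{1-c_2}\cdot\frac{S\,(7\Lambda TU+S)}{T^2}. \tag{5}
$$

*Proof.* Let $J_k=(x_k-p,B_k(x_k-p))$. The operator $B_{k+1}-y_k\otimes y_k/\sigma_k$ annihilates $s_k$, so its quadratic form has the same value at $x_{k+1}-p$ as at $x_k-p$. Since $(s_k,B_ks_k)=\alpha_k\delta_k$, this gives the identity of [12], Lemma 2:

$$
J_{k+1}=J_k-\frac{\alpha_k}{\delta_k}(\nabla F(x_k),x_k-p)^2+\frac{(y_k,x_{k+1}-p)^2}{\sigma_k}. \tag{6}
$$

To bound the last term, apply (2) with $x=x_k$, $x'=x_{k+1}$, and write $D=D_F(x',x)$, $\zeta=\lambda_{k+1}-\lambda_k$, $v=x'-p$. We have $D\le\delta_k$ because $F$ decreases, and $D\le\sigma_k$ because $\sigma_k=D+D_F(x,x')$. The function $\ell$ is convex and its gradient has Lipschitz constant $L_k=L+M|\lambda_k|$. Therefore

$$
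y_k=u+g'(x')^*\zeta,\qquad u=\nabla\ell(x')-\nabla\ell(x),\qquad \|u\|^2\le2L_kD_\ell(x',x).
$$

Also $g'(x')v=g(x')-g(p)+\omega$ with $|\omega|\le M\|v\|^2/2$. Using $g(x')=w_{k+1}+\lambda_{k+1}/K$ and the orthogonality hypothesis, we obtain

$$
(y_k,v)=(u,v)+\zeta\cdot\Big(\frac{\lambda_{k+1}-\nu}K+\omega\Big)+Q .
$$

These three terms correspond to the three terms of (2). By the Schwarz inequality,

$$
(y_k,v)^2\le D\Big(2L_k\|v\|^2+\frac{4|\lambda_{k+1}-\nu|^2}K+KM^2\|v\|^4+Q\Big)\le\sigma_k(6\Lambda U+\delta_k).
$$

Since $J_0\le U$ and $J_T\ge0$, summing (6) yields

$$
\sum_{k<T}\frac{\alpha_k}{\delta_k}(\nabla F(x_k),x_k-p)^2\le7\Lambda TU+S. \tag{7}
$$

It remains to show that the $\alpha_k$ are not small on average. Split $y_k=y_k'+y_k''$ with $y_k''=g'(p)^*\zeta$. Then $\|y_k'\|\le\|u\|+M\|v\||\zeta|$, and (2) gives

$$
\|y_k'\|^2\le2\Lambda\sigma_k,\qquad \|y_k''\|^2\le2K\Lambda\sigma_k .
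$$

The update formula implies $B_T\le I+B'+B''$, where

$$
B'=2\sum_{k<T}\frac{y_k'\otimes y_k'}{\sigma_k},\qquad B''=2\sum_{k<T}\frac{y_k''\otimes y_k''}{\sigma_k}.
$$

Here $B'$ has rank at most $T$ and trace at most $4\Lambda T$, while $B''$ has rank at most $m$ and trace at most $4K\Lambda T$. Both are positive semidefinite. Hence

$$
\det B_T\le\det(I+B')\det(I+B'')\le(1+4\Lambda)^T\Big(1+\frac{4K\Lambda T}m\Big)^m\le(150\Lambda^2)^T .
$$

In the last step we used $K^m\le e^T$, $(1+T/m)^m\le e^T$, $m\le T$ and $20e^2<150$.

On the other hand, $\det B_{k+1}/\det B_k=\sigma_k/(\alpha_k\delta_k)\ge(1-c_2)/\alpha_k$. The geometric mean of the $\alpha_k$ is therefore at least $(1-c_2)/(150\Lambda^2)$. That of the $\delta_k$ is at most $S/T$. Consequently

$$
\sum_{k<T}\frac{\alpha_k}{\delta_k}\ge\frac{(1-c_2)T^2}{150\Lambda^2S},
$$

and (5) follows from (7). ∎

For the rest of this section $g(x)=Ax-b$, the steps are Wolfe steps, and $T=\lceil m\log K\rceil$. Thus $M=0$ and $\Lambda=1+L+\|A\|^2$. The letters $C,c$ denote positive constants which may change from line to line. Until further notice, $C$ and $1/c$ are bounded by polynomials in $L$, $1/\mu$, $\|A\|$, $1/c_1$ and $1/(1-c_2)$.

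Put $\Delta=F(x_0)-F(x_T)$, so that $S\le\Delta/c_1$. The gradient of $F$ has Lipschitz constant $L+K\|A\|^2$, and the first step is along the negative gradient. Hence (4) gives $\alpha_0\ge c/K$. Using (4) again, and then strong convexity, we get

$$
\Delta\ge\frac cK\|\nabla F(x_0)\|^2,\qquad \Delta\ge\frac cK\big(F(x_0)-\min F\big). \tag{8}
$$

Give pairs $z=(p,\nu)$ the norm $\|z\|_K^2=\|p\|^2+|\nu|^2/K$, and let $z_k=(x_k,\lambda_k)$. By (2), $\|z_{k+1}-z_k\|_K^2\le C\delta_k$, and so

$$
\|z_k-z_0\|_K^2\le CT\Delta,\qquad k\le T. \tag{9}
$$

Let $\Phi$ be the smallest face of $Y$ containing $\lambda_0,\dots,\lambda_T$, and put $N(\Phi)=\bigcap_{\lambda\in\Phi}N(\lambda)$. Since the maximizers of a linear function on $Y$ form a face, $N(\Phi)=\bigcap_{k\le T}N(\lambda_k)$. Define

$$
Z_\Phi=\{(p,\nu)\mid g(p)-\nu/K\in N(\Phi)\},\qquad G(p,\nu)=f(p)+h\Big(g(p)-\frac\nu K\Big)+\frac{|\nu|^2}{2K}.
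$$

**Lemma 4.** *Let $R\ge T\Delta$, and let $Z$ be a closed convex subset of $Z_\Phi$ containing a point $z'$ with $\|z'-z_0\|_K^2\le R$. Then*

$$
|F(x_0)-\min_ZG|\le CR .
$$

*Proof.* On $N(\Phi)$ we have $h(w)=\lambda_k\cdot w$ for every $k\le T$. Hence $G$ is strongly convex on $Z_\Phi$, with modulus $\min(\mu,1)$ in the norm $\|\cdot\|_K$. Moreover, for $z=(p,\nu)\in Z_\Phi$,

$$
G(z)=F(x_k)-(\nabla F(x_k),x_k-p)+D_f(p,x_k)+\frac{|\nu-\lambda_k|^2}{2K}. \tag{10}
$$

Every point of $Z_\Phi$ satisfies the orthogonality hypothesis of Lemma 3.

Apply that lemma first to $z'=(p',\nu')$. By (9), $U\le CR$, so $|(\nabla F(x_k),x_k-p')|\le CR$ for some $k$. Since $0\le F(x_0)-F(x_k)\le R$, (10) gives $|G(z')-F(x_0)|\le CR$.

Next apply it to the minimizer $z''$ of $G$ on $Z$. Put $X=G(z')-G(z'')\ge0$. Strong convexity gives $\|z'-z''\|_K^2\le CX$, so that now $U\le C(R+X)$. The last two terms of (10) are nonnegative, and therefore $F(x_k)-G(z'')\le C\sqrt{R(R+X)}$ for some $k$.

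Combining the two estimates gives $X\le CR+C\sqrt{R(R+X)}$. Thus $X\le CR$, and the lemma follows. ∎

By a *cycle* we mean a run of at least $T$ Wolfe steps which starts with $B_0=I$ at the point where the preceding cycle ended. The first cycle starts at an arbitrary point $x^0$.

**Theorem 1.** *Let $g(x)=Ax-b$, $K\ge3$ and $T=\lceil m\log K\rceil$.*

*(a) Suppose that $A$ maps onto $\mathbb R^m$, and let $A^+$ be its right inverse of least norm. Put $E=F_K(x^0)-\min F_K$. For every $\epsilon>0$, a point with $F_K\le\min F_K+\epsilon$ is reached in at most*

$$
1+Cn_YT\log(1+KE/\epsilon)
$$

*cycles. Here $C$ is bounded by a polynomial in $L$, $1/\mu$, $\|A\|$, $\|A^+\|$, $\eta_Y$, $1/c_1$ and $1/(1-c_2)$. In particular, it is independent of $K$, $b$ and the dimension of $\mathscr H$.*

*(b) For arbitrary $A$, a point with $F_K\le d^*+C/K$ is reached in at most $C\log^2K$ cycles. Here $C$ depends on the program, $x^0$, $c_1$ and $c_2$, but not on $K$.*

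*Proof.* In each part, $C$ and $c$ may now depend on the quantities named there. Consider the first $T$ steps of any cycle; further steps can only lower $F$. We shall show that, until the required point is reached,

$$
T\Delta\ge c\,\psi(F(x_0)),\qquad \psi(t)=\beta+\operatorname{dist}(t,\Gamma). \tag{11}
$$

Here $\Gamma$ is a set of at most $n_Y+1$ numbers which is the same for all cycles, and $\beta=\epsilon/K$ in (a), $\beta=1/K$ in (b).

This will suffice. We may take $c\le1$, and $\psi$ has Lipschitz constant one. By (11), the integral of $1/\psi$ over $[F(x_T),F(x_0)]$ is then at least $c/(2T)$. These intervals do not overlap, and the integral over $[\min F,F(x^0)]$ is at most $2(n_Y+1)\log(1+E/\beta)$. This gives the count in (a). It gives that in (b) as well, since there $E\le CK$ by (1) and (3).

(a) By (9), $|w_k-w_0|\le C\sqrt{T\Delta}$. Since $w_k\in N(\lambda_k)$, Lemma 1 provides $\bar w\in N(\Phi)$ with $|\bar w-w_0|\le C\sqrt{T\Delta}$. The point

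$$
z'=\big(x_0+A^+(\bar w-w_0),\ \lambda_0\big)
$$

belongs to $Z_\Phi$. Let $\Gamma$ consist of the numbers $\min_{Z_\Phi}G$, one for each face. Lemma 4 with $Z=Z_\Phi$ and $R=CT\Delta$ gives $\operatorname{dist}(F(x_0),\Gamma)\le CT\Delta$. As long as $F(x_0)>\min F+\epsilon$, (8) also gives $\Delta\ge c\epsilon/K$. This proves (11).

(b) Put $R=T\Delta+1/K$. We first show that

$$
|\lambda_0|^2/K\le CR. \tag{12}
$$

The domain of $h$ is a polyhedral cone, it contains $w_0$, and $h$ is Lipschitz on it. By Lemma 1 there is an $\bar x$ with $h(g(\bar x))<\infty$ and $\|x_0-\bar x\|\le C|\lambda_0|/K$. Then $|g(\bar x)-w_0|\le C|\lambda_0|/K$ too, and

$$
\frac{|\lambda_0|^2}K=\lambda_0\cdot(g(x_0)-w_0)\le(A^*\lambda_0,x_0-\bar x)+h(g(\bar x))-h(w_0)\le C(1+\|A^*\lambda_0\|)\frac{|\lambda_0|}K .
$$

Since $\min F\le d^*$, the minimizer of $F$ is bounded independently of $K$ by (3). It lies within $\|\nabla F(x_0)\|/\mu$ of $x_0$. Hence $\nabla f(x_0)$, and with it $A^*\lambda_0$, has norm at most $C(1+\|\nabla F(x_0)\|)$. The same bound therefore holds for $|\lambda_0|$, and (12) follows from (8).

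By (9) and (12), $|g(x_0)-w_k|\le C\sqrt R$ for all $k\le T$. Lemma 1 then gives

$$
\operatorname{dist}(g(x_0),N(\Phi))\le C\sqrt R. \tag{13}
$$

Put $\Omega_\Phi=\{p\mid g(p)\in N(\Phi)\}$. Let $\Gamma$ consist of $d^*$ and of the minima of $f+h\circ g$ on those sets $\Omega_\Phi$ which are not empty. This set does not depend on $K$, and $d^*$ is its least element. We claim that, whenever $F(x_0)\ge d^*$,

$$
\operatorname{dist}(F(x_0),\Gamma)\le C_0(T\Delta+1/K). \tag{14}
$$

Suppose first that $\Omega_\Phi\ne\emptyset$. By (13) and Lemma 1, it contains a point $p$ within $C\sqrt R$ of $x_0$. In view of (12), Lemma 4 applies with $Z=\Omega_\Phi\times\{0\}$, $z'=(p,0)$, and a constant multiple of $R$. This gives (14).

Suppose next that $\Omega_\Phi=\emptyset$. Then $R\ge c$, by (13) and Lemma 1. Let $\Pi$ be the orthogonal projection on the span of $\Phi-\Phi$, and let $P$ be that on the kernel of $\Pi A$. As $\Pi$ annihilates $N(\Phi)$, (13) gives

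$$
\|(I-P)x_0\|\le C|\Pi Ax_0|\le C\sqrt R .
$$

For a unit vector $v$ in the range of $P$, apply Lemma 3 with $p=x_0-\tau v$ and $\nu=Kg(x_0)$. Dividing (5) by $\tau^2$ and letting $\tau\to\infty$, we find a $k$ with $|(\nabla F(x_k),v)|\le C\sqrt R$. The number $\lambda\cdot Av$ is the same for all $\lambda\in\Phi$, so $|\lambda_k\cdot Av|\le C$. Together with (9), this shows that $\|P\nabla f(x_0)\|\le C\sqrt R$. Splitting the next inner product by means of $P$ and $I-P$, we obtain

$$
\mu\|x_0\|^2\le(\nabla f(x_0)-\nabla f(0),x_0)\le C\sqrt R\,\|x_0\| .
$$

Thus $\|x_0\|$ and $|w_0|$ are at most $C\sqrt R$, and so $F(x_0)=f(x_0)+h(w_0)+|\lambda_0|^2/(2K)\le d^*+CR$. This completes the proof of (14).

Finally, let $\gamma$ be the distance from $d^*$ to the rest of $\Gamma$, with $\gamma=1$ if there is no other point. We may assume $K\ge4C_0/\gamma$, since bounded values of $K$ are covered by enlarging $C$. Suppose that $F(x_0)>d^*+2C_0/K$. If $\operatorname{dist}(F(x_0),\Gamma)\ge2C_0/K$, then (14) implies (11). Otherwise the nearest point of $\Gamma$ is not $d^*$, and so $F(x_0)\ge d^*+\gamma/2$. In that case (8) gives $\Delta\ge c/K$, while $\psi(F(x_0))\le C/K$, and (11) holds again. ∎

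With cycles of exactly $T$ steps and $K=1/\epsilon$, part (b) solves the program to accuracy $O(\epsilon)$ in $O(\log^3(1/\epsilon))$ steps, storing $O(m\log K)$ vectors. Thus for linear constraints a single large penalty is enough. The numbers in $\Gamma$ are the levels of corners of the kind that trap the unsmoothed method in [12]. Smoothing carries the objective past such a level, and Lemma 4 makes both the approach and the departure geometric.

*Remark.* The resetting rule need not know $m$ or $K$. If the $i$th run has $i$ steps, the theorem applies from the $T$th run onward, and (b) gives $O(\log^4K)$ steps in all.

Nor do the line searches conceal a power of $K$. Measure distance along the search direction and let $-a$ be the initial slope. The first inequality of (4) fails at distance $2a/\mu$. Until it finds a Wolfe step, bisection maintains a bracket whose right end violates that inequality, and whose left end satisfies it and has slope below $-c_2a$. Such a bracket has length at least $(c_2-c_1)a/(L+K\|A\|^2)$. Each step therefore costs $O(\log K)$ evaluations.

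## An Algorithm for Nonlinear Constraints

We return to nonlinear $g$ and to the scheme of [1], in which both the penalty and the Ritz space are increased. Assume that a multiplier exists, and let $\lambda^*$ be the one of least norm. All multipliers lie in the face

$$
\Phi^*=\{\lambda\in Y\mid g(x^*)\in N(\lambda)\}.
$$

We say that *strict complementarity* holds if some multiplier lies in the relative interior of $\Phi^*$. In Courant's case this means that some multiplier is positive on every active inequality.

Let $V_0\subset V_1\subset\cdots$ be closed subspaces with orthogonal projections $P_n$, and put

$$
\theta_n=\|(I-P_n)x^*\|+\|g'(x^*)(I-P_n)\| .
$$

If the union of the $V_n$ is dense, as with step functions in $L_2$, then $\theta_n\to0$. The choice $V_n=\mathscr H$ is also allowed.

The algorithm is as follows. Put $K_n=2^nK_0$. Find $x^0\in V_0$ at which $F_{K_0}$ is within $1/K_0$ of its minimum on $V_0$. For $n\ge1$, obtain $x^n$ by taking $T_n$ BFGS steps on the restriction of $F_{K_n}$ to $V_n$, starting from $x^{n-1}$ and the identity. Let $\lambda^n$ be the value of $\lambda(x^n)$ for the penalty $K_n$.

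**Theorem 2.** *Suppose that a multiplier exists. There are constants $K_*,T_*,C$, depending only on the program and on $c_1,c_2$, with the following property. If*

$$
K_0\ge K_*,\qquad K_n\theta_n^2\le1\quad(n\ge0),\qquad T_n\ge\max(T_*,\,m\log K_n)\quad(n\ge1),
$$

*and Wolfe steps are used, then for every $n\ge1$*

$$
F_{K_n}(x^n)\le d^*+\frac C{K_n},\qquad |\lambda^n-\lambda^*|^2\le C\big(K_n\theta_n^2+K_n^{-1}+T_n^{-1/4}\big).
$$

*Under strict complementarity the same is true with exact steps, and hence for the Davidon-Fletcher-Powell method.*

*Proof.* Let $W_K(x)\ge0$ denote the left side of (3). Write $A=g'(x^*)$ and $t^*=g(x^*)$. At stage $n$ we drop the index from $K,T,P,\theta$ and put $\rho=\theta^2+K^{-2}$. Thus $K\rho\le2$.

We first construct a comparison point in $V_n$. The point $\lambda^*$ minimizes $|\lambda|^2/2$ on the polyhedron $\{\lambda\in\Phi^*\mid A^*\lambda=-\nabla f(x^*)\}$. Hence there is a $u\in\mathscr H$ such that $\xi=Au-\lambda^*$ is normal to $\Phi^*$ at $\lambda^*$. Since $\Phi^*=Y\cap\{\lambda\mid\lambda\cdot t^*\ge h(t^*)\}$, we have $\xi=\xi_0-\tau t^*$ with $\xi_0\in N(\lambda^*)$ and $\tau\ge0$. Consequently $\bar w=t^*+\xi/K$ belongs to $N(\lambda^*)$ when $K\ge\tau$.

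Let $p=P(x^*+u/K)$. Since $|A(I-P)x^*|\le\theta^2$ and $|A(I-P)u|\le\theta\|u\|$, we have

$$
\|p-x^*\|^2\le C\rho,\qquad |g(p)-\bar w-\lambda^*/K|\le C\rho. \tag{15}
$$

Inserting $\bar w$ in the second form of (1) gives

$$
F_K(p)\le f(p)+\lambda^*\cdot g(p)-\frac{|\lambda^*|^2}{2K}+\frac K2\Big|g(p)-\bar w-\frac{\lambda^*}K\Big|^2 .
$$

The function $f+\lambda^*\cdot g$ has value $d^*$ and gradient zero at $x^*$. Therefore (15) yields

$$
W_K(p)\le C_1\rho. \tag{16}
$$

We now prove by induction that

$$
K_nW_{K_n}(x^n)\le2C_1+1. \tag{17}
$$

For $n=0$ this follows from (16) and the choice of $x^0$. Assume it for $n-1$. The constants below may depend on $C_1$, but not on $n$, $K_0$, the $T_n$ or the subspaces.

By (3), $|\lambda^{n-1}|\le C$. The second form of (1) gives

$$
F_{K_n}(x^{n-1})\le F_{K_{n-1}}(x^{n-1})+\frac{|\lambda^{n-1}|^2}{2K_{n-1}} .
$$

Thus $W_K\le C/K$ at the first point of stage $n$, and so at all its points $x_0,\dots,x_T$. It follows from (3) that

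$$
\|x_k-x^*\|^2\le C/K,\qquad|\lambda_k|\le C,\qquad F(x_0)-F(x_T)\le C/K. \tag{18}
$$

In particular $|w_k-t^*|\le CK^{-1/2}$. Each of the finitely many cones $N(\lambda)$ which misses $t^*$ lies at a positive distance from it. If $K_*$ is large enough, we conclude that $t^*\in N(\lambda_k)$, that is, $\lambda_k\in\Phi^*$, for all $k\le T$.

Hence $t^*$ is orthogonal to all the differences $\lambda_{k+1}-\lambda_k$. Lemma 3 therefore applies in $V_n$ to the point $p$ with $\nu=K(g(p)-t^*)$. By (15) and (18), we have $|\nu|\le C$, $U\le C/K$ and $\Lambda\le C$. We claim also that

$$
S\le C\sqrt T/K. \tag{19}
$$

For Wolfe steps this is immediate from (4) and (18). For exact steps, let $\lambda^\circ$ be a multiplier in the relative interior of $\Phi^*$. Choose $\varrho>0$ so that $\lambda^\circ+\varrho\zeta\in Y$ for every unit vector $\zeta$ parallel to $\Phi^*$. Since $w_{k+1}\in N(\lambda_{k+1})$, inequality (3) for the multiplier $\lambda^\circ$ gives

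$$
\varrho\,\zeta\cdot w_{k+1}\le(\lambda_{k+1}-\lambda^\circ)\cdot w_{k+1}\le C/K .
$$

Thus the term $Q$ in $D_F(x_{k+1},x_k)$ is at most $C|\lambda_{k+1}-\lambda_k|/K$. For an exact step the decrease $\Delta_k=F(x_k)-F(x_{k+1})$ equals $D_F(x_k,x_{k+1})$. By (2) it is at least $\mu\|s_k\|^2/2+|\lambda_{k+1}-\lambda_k|^2/(2K)$. A second use of (2) now shows that

$$
\delta_k=\Delta_k+D_F(x_{k+1},x_k)\le C\big(\Delta_k+\sqrt{\Delta_k/K}\big).
$$

Summing, and using (18) and the Schwarz inequality, we obtain (19).

By (5) and (19), $|(\nabla F(x_k),x_k-p)|\le C_2K^{-1}T^{-1/4}$ for some $k$. Convexity gives $F(x_T)\le F(x_k)\le F(p)+C_2K^{-1}T^{-1/4}$. Together with (16), this yields

$$
K_nW_{K_n}(x^n)\le C_1\big(K_n\theta_n^2+K_n^{-1}\big)+C_2T_n^{-1/4}. \tag{20}
$$

Taking $T_*\ge C_2^4$ closes the induction. The two estimates of the theorem follow from (20) and (3), and the last assertion follows from Lemma 2. ∎

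With the least admissible $T_n$, accuracy $\epsilon$ is reached in $O(\log^2(1/\epsilon))$ steps after an initial computation that does not depend on $\epsilon$. This count does not involve the dimensions of the Ritz spaces. The active gradients may be dependent, and with Wolfe steps the multipliers of active constraints may vanish. If $K_n\theta_n^2\to0$, the computed estimates $\lambda^n$ converge to the multiplier of least norm. The multiplier rule, obtained in [1] from exact penalized minima, is thus recovered from logarithmically many steps for each penalty.

Several limitations remain. The thresholds in Theorem 2 depend on the solution, for instance on the slack in the inactive constraints. The factor $n_Y$ in Theorem 1 is exponential in the number of inequalities. We do not know whether that factor is necessary, or whether Theorem 1 remains true without resets or with exact steps.

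## References

1. E. J. Beltrami. On infinite-dimensional convex programs. *J. Comput. System Sci.* **1**, 323–329 (1967).
2. R. Courant. *Bull. Am. Math. Soc.* **49**, 1–23 (1943).
3. R. Fletcher and M. J. D. Powell. *Computer J.* **6**, 163–168 (1963).
4. D. G. Luenberger. Convergence rate of a penalty-function scheme. *J. Optim. Theory Appl.* **7**, 39–51 (1971).
5. M. J. D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. *SIAM-AMS Proc.* **9**, 53–72 (1976).
6. Q. Jin, R. Jiang and A. Mokhtari. Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. arXiv:2404.16731 (2024).
7. A. Rodomanov. Global complexity analysis of BFGS. arXiv:2404.15051 (2024).
8. L. Ding, Q. Jin, J. Yang and B. Zhou. On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009 (2026).
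9. Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* **103**, 127–152 (2005).
10. G. Lan and R. D. C. Monteiro. Iteration-complexity of first-order penalty methods for convex programming. *Math. Program.* **138**, 115–139 (2013).
11. A. S. Lewis and M. L. Overton. Nonsmooth optimization via quasi-Newton methods. *Math. Program.* **141**, 135–163 (2013).
12. Y. Xie. BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599 (2026).
13. R. T. Rockafellar and R. J-B Wets. "Variational Analysis." Springer-Verlag, Berlin, 1998.
14. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Standards* **49**, 263–265 (1952).
15. L. C. W. Dixon. Quasi-Newton algorithms generate identical points. *Math. Program.* **2**, 383–387 (1972).
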